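\documentclass[10pt,conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\med}{median}
\def\etal{\emph{et al}.}
\begin{document}

\title{The Sample Complexity of Estimating Mutual Information with RKHS Critics: A Two-Thirds Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational estimators of mutual information (MI) become unstable when the MI is large. One proposed remedy confines the critic to a ball of radius $B$ in a \textit{reproducing kernel Hilbert space} (RKHS), but its guarantees require $e^{\Omega(B)}$ samples. We show that for product kernels, which include the Gaussian kernel, the dimension-free sample complexity is $\exp(\Theta(B^{2/3}))$. Suppose that the log density ratio lies in the ball up to an additive constant, and that $n$ joint samples and $m\ge n$ samples from the product of the marginals are given. For $m\ge n^2$, worst-case estimation passes from impossible to consistent exactly at $\log(nm^2)\sim\kappa B^{2/3}$, where $\kappa\approx0.6268$ is explicit. For smaller $m$ we locate the threshold to within $1.2\%$. In particular, $n$ paired samples suffice for a class in which the MI reaches $2.95\log n$, beyond the distribution-free limit of $2\log n$. The same constant $\kappa$ determines the largest MI that such a critic can capture and the largest variance at the optimal critic. Spectral kernels whose frequencies couple the two variables can still require $e^{\Omega(B)}$ samples.
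\end{abstract}

\section{Introduction}
Let two random variables $X$ and $Y$ have joint law $P$, and let $Q=P_X\otimes P_Y$. Their mutual information is
\[
I(X;Y)=\int\log\frac{dP}{dQ}\,dP .
\]
In representation learning and related applications it must be estimated from samples. Variational methods \cite{nwj,mine,oord,poole} do so by fitting a critic to the log density ratio. They work well for weak dependence, but their variance at the optimal critic grows exponentially with the MI \cite{song}. Moreover, no distribution-free lower confidence bound based on $n$ samples can exceed $2\log n+O(1)$ \cite{ms}. Progress at high MI therefore needs a structural assumption.

Sreekar, Tiwari and Namboodiri \cite{sreekar} proposed to restrict the critic to an RKHS and to penalize its norm, and they observed much more stable estimates. Their generalization bounds, however, contain the exponential of the supremum norm of the critic. For a fixed normalized kernel and a ball of radius $B$, these bounds need at least $e^{2B}$ samples for the NWJ objective and $e^{4B}$ for the Donsker--Varadhan objective. The same exponential factors occur for any class of functions bounded by $B$. This leaves the motivating question open: does the RKHS structure reduce the exponential cost, and by how much?

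We answer this question for kernels of the form $K_X(x,x')K_Y(y,y')$. The exponent $B$ is replaced by $B^{2/3}$, whatever the dimension. A critic of norm $B$ captures at most $\kappa B^{2/3}$ nats, and the variance at the optimal critic is at most $e^{\kappa B^{2/3}}$. Our main result is that far fewer samples are needed than this variance suggests. The threshold is governed by the product $nm^2$, so that with paired data alone roughly the \emph{cube root} of the worst-case variance suffices.

At such sample sizes the shuffled pairs may never visit the region where a typical joint sample lies. The estimator therefore has to extrapolate. We prove that the value of a product-kernel critic on typical joint pairs is determined by its value on the exponentially rare pairs that both samples reach. This is the step that takes the estimator past $2\log n$.

Section \ref{related} reviews earlier work and Section \ref{prelim} fixes notation. Section \ref{theory} states the results and defines the estimator. The paper is theoretical and reports no experiments. All proofs are in the Appendix.

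\section{Related Work}\label{related}
\subsection{Mutual Information Estimation}
Nguyen \etal{} \cite{nwj} estimated divergences by convex risk minimization over an RKHS. Neural critics and further objectives followed \cite{mine,oord,poole}. Song and Ermon \cite{song} showed that the density ratio has variance at least $e^{I(X;Y)}-1$ under $Q$. McAllester and Stratos \cite{ms} proved the $2\log n$ limit by a birthday argument. Our lower bound combines that argument with Shannon's random spherical codes \cite{shannon}. The additional difficulty is that the hard distributions must lie exactly in the RKHS model.

Kernel critics were also studied by Ahuja \cite{ahuja} and by Ghimire \etal{} \cite{ghimire}. The latter bound the deviation of the estimate from its mean and prove consistency. Sreekumar and Goldfeld \cite{sg} and Bach \cite{bach} obtain convergence rates for neural and kernel estimators. Those rates describe a growing sample size with the bound on the density ratio held fixed. We study the dependence on the size of the critic, which is what matters at high MI. We know of no earlier dimension-free sample bound for this problem that is subexponential in $B$.

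\subsection{Kernel and Geometric Methods}
The critic in \cite{sreekar} uses \textit{Automated Spectral Kernel Learning} (ASKL) \cite{askl}, which we treat in Theorem \ref{th:askl}. In entropic optimal transport, Stromme \cite{stromme} replaced exponential factors by covering numbers of the supports. Zou \etal{} \cite{zou} proved a Gaussian extremal inequality for information-constrained self-couplings. Our Lemma \ref{lem:spec} is a two-marginal relative of that inequality, obtained through Minty's change of variables as in \cite{cpt}. We include a short proof and claim no novelty for Gaussian extremality itself.

Comparing two samples where they overlap goes back to Bennett \cite{bennett}. Our extrapolation theorem uses averaging over caps, as in the Elias--Bassalygo bound \cite{bassalygo}, and a Hilbert--Schmidt form of the fact that perturbed identity matrices have high rank \cite{alon}. The analysis of the estimator uses medians over blocks \cite{lm} and Gaussian perturbation of a linear predictor \cite{lst}.

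\section{Preliminary}\label{prelim}
\subsection{Variational Lower Bounds}
Logarithms are natural, and we write $z=(x,y)$. The Donsker--Varadhan bound is
\[
I(X;Y)\ge I_{DV}(f)=\E_Pf-\log\E_Qe^f .
\]
It dominates the NWJ bound, and it is tight when $f$ equals $\log(dP/dQ)$ up to a constant. For $N$ independent joint samples, the InfoNCE bound is
\[
I^N_{NCE}(f)=\E\log\frac{e^{f(x_1,y_1)}}{\frac1N\sum_{j=1}^N e^{f(x_1,y_j)}} .
\]

\subsection{Product Kernels}
A \textit{product kernel} is a kernel $K_X(x,x')K_Y(y,y')$ whose factors have measurable feature maps $\phi,\psi$ into separable Hilbert spaces, with $\|\phi(x)\|,\|\psi(y)\|\le1$. The Gaussian kernel on the concatenated input $(x,y)$ is an example, for any dimension and bandwidth. The RKHS ball of radius $B$ is
\[
\F_B=\{f(x,y)=\langle\phi(x),W\psi(y)\rangle:\ \|W\|_{HS}\le B\}.
\]
By the singular value decomposition, each $f\in\F_B$ has a uniformly convergent expansion
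\begin{equation}\label{svd}
f(x,y)=\sum_k\sigma_k\phi_k(x)\psi_k(y),\qquad \sigma_k\ge0,\quad\sum_k\sigma_k^2\le B^2,\quad \sum_k\phi_k^2\le1,\quad\sum_k\psi_k^2\le1 .
\end{equation}
Put $\G_B=\{f+c: f\in\F_B,\ |c|\le B\}$. Let $\Pc_B$ be the set of laws with $dP/dQ=e^g$ for some $g\in\G_B$. The restriction on $c$ is automatic, because $|f|\le B$. Thus $\Pc_B$ consists of the laws for which some critic in $\F_B$ makes the Donsker--Varadhan bound tight.

\subsection{Constants}
For $0\le\rho<1$ let $\iota(\rho)=-\frac12\log(1-\rho^2)$ and $t(\rho)=\rho/(1-\rho^2)$. Define the increasing concave function
\[
h(t)=\min_\rho\{\iota(\rho)+t(1-\rho)\},\qquad\text{so that}\qquad h(t(\rho))=\iota(\rho)+\frac{\rho}{1+\rho}.
\]
For $0<\lambda\le1$ put
\begin{equation}\label{const}
\kappa_\lambda=\max_{0<\rho<1}\frac{\iota(\rho)+\frac{\rho}{\lambda(1+\rho)}}{(t(\rho)/\lambda)^{2/3}},\qquad
\kappa=\kappa_1=\max_{t>0}\frac{h(t)}{t^{2/3}},\qquad
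\kappa'=\max_{0<\rho<1}\frac{-\frac12\log(1-\rho)}{t(\rho)^{2/3}} .
\end{equation}
To four decimals, $\kappa=0.6268$, $\kappa_{4/5}=0.6332$ and $\kappa'=0.4874$ (Appendix \ref{app:const}). Throughout,
\[
L=B^{2/3},\qquad\eta=B^{-13},
\]
and asymptotic notation refers to $B\to\infty$.

\section{Theory \& Our Approach}\label{theory}
As in \cite{sreekar}, the data are $n$ independent samples from $P$ and, independently, $m$ independent samples from $Q$. Two samples from $P$ yield one from $Q$, so we take $m\ge n$. The minimax risk is
\[
\mathcal R(n,m,B)=\inf_{\hat I}\sup_{P\in\Pc_B}\E\big(\hat I-I(X;Y)\big)^2 .
\]

\subsection{Theoretical Guarantees}
\begin{theorem}[Sample complexity]\label{th:main}
Fix $0<a\le b$, and let $n=\lceil e^{aL}\rceil$ and $m=\lceil e^{bL}\rceil$.
\begin{enumerate}
\item[(i)] Suppose that $a+2b>\kappa$ and $b\ge0.244$, or that $a+2b\ge0.634$. Then $\mathcal R(n,m,B)=O(B^{-2})$, uniformly over all product kernels.
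\item[(ii)] Suppose that $a+2b<\kappa$. If both factors are the linear kernel on the unit ball of $\ell^2$, then $\mathcal R(n,m,B)=\Omega(L^2)$. For the Gaussian kernel on $\ell^2$, the same conclusion holds when $a+2b<e^{-2/3}\kappa$.
\end{enumerate}
\end{theorem}

If $b\ge2a$, then $a+2b>\kappa$ implies $b>2\kappa/5>0.25$. Hence for $m\ge n^2$ the worst-case threshold is exactly
\[
\log(nm^2)\sim\kappa B^{2/3}.
\]
With paired samples alone, $e^{0.212L}$ samples suffice and $e^{0.208L}$ do not. The hard distributions in (ii) use only $O(L)$ coordinates. The two parts are proved in Appendices \ref{app:est} and \ref{app:low}.

The next theorem explains the constant $\kappa$ and bounds the variance.

\begin{theorem}[Capacity and variance]\label{th:cap}
Let $P$ be any joint law, and let $f\in\F_B$ for a product kernel.
\begin{enumerate}
\item[(i)] For all bounded $\alpha(x)$ and $\beta(y)$, we have $I_{DV}(f+\alpha+\beta)\le\kappa B^{2/3}$.
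\item[(ii)] For every batch size $N$, we have $I^N_{NCE}(f)\ge I_{DV}(f)-e^{\kappa B^{2/3}}/N$.
\item[(iii)] If $P\in\Pc_B$, then $\Var_Q(dP/dQ)\le e^{\kappa B^{2/3}}-1$.
\end{enumerate}
For the linear kernel, $\sup_{P\in\Pc_B}I(X;Y)=(\kappa-o(1))L$. Consequently $\kappa$ cannot be lowered in (i) or (iii).
\end{theorem}

Parts (i)--(iii) hold for every $B$, and parts (i) and (ii) do not assume that the model is correct. Together, the two theorems show that $n=e^{0.212L}$ paired samples give uniform consistency on a class where the MI exceeds $2.95\log n$.

To describe the mechanism, cross the $m$ samples from $Q$ to form $m^2$ pairs. For $P\in\Pc_B$ define the \textit{overlap measure}
\[
d\omega_{n,m}=\min\{ne^g,m^2\}\,dQ .
\]
Locally, it is the smaller of the expected number of joint samples and the expected number of crossed pairs. The main step of the paper shows that any error of the critic under $P$ must also appear on the overlap.

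\begin{theorem}[Extrapolation]\label{th:ext}
Fix $\lambda\in(0,1]$ and $a,b>0$ with $2b>\lambda^{2/3}\kappa'$ and $a+2b>\kappa_\lambda$. Let $n=e^{(a+o(1))L}$ and $m=e^{(b+o(1))L}$. There is $\delta>0$ such that, for all large $B$, every product kernel, every $P\in\Pc_B$ and every $\Delta\in\G_{2B}$,
\[
P\big(|\Delta|\ge B^{-1}\big)\ge B^{-2}\quad\Longrightarrow\quad\omega_{n,m}\big(|\Delta|\ge2\eta\big)\ge e^{\delta L}.
\]
\end{theorem}

The proof in Appendix \ref{app:ext} exchanges the $y$-coordinates of two nearby joint samples. The Hilbert--Schmidt constraint on $g$ forces many samples to be near each other. The same constraint on $\Delta$ prevents it from vanishing on all the exchanged pairs.

The product structure matters. An ASKL critic with $D$ features has the form
\[
f(z)=\frac1{\sqrt{2D}}\sum_{j=1}^Dw_j\big[\cos(\Omega_j^\intercal z+b_j)+\cos(\Omega_j'^{\intercal}z+b'_j)\big],\qquad\|w\|_2\le B .
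\]

\begin{theorem}[Spectral critics]\label{th:askl}
For every $P$ and all frequencies and phases, an ASKL critic satisfies
\[
I_{DV}(f)\le\min\{\sqrt2B,\ 2\kappa D^{1/3}B^{2/3}\}.
\]
If $D\ge3B$, there are fixed, known frequencies and phases with the following property. Over the laws whose log density ratio is such a critic plus a constant, the minimax risk is $\Omega(B^2)$ whenever $n=m=\lceil e^{aB}\rceil$ with fixed $0<a<1/3$.
\end{theorem}

Thus frequencies that couple $x$ and $y$ can carry more information per unit of norm, and they restore the exponential dependence on $B$.

\subsection{Estimation Methodology}\label{method}
Let $q$ be the least odd integer above $B^{87}$. Put $n_0=\lfloor n/(q+1)\rfloor$ and $m_0=\lfloor m/q\rfloor$. Form $q$ disjoint blocks, each with $n_0$ joint samples $z_i$ and $m_0$ product samples $(x'_j,y'_j)$. Hold out $n_0$ further joint samples.

For a candidate $g'$ and a weight function $0\le\theta\le1$, compute in block $l$
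\[
U_l(\theta,g')=\sum_i\theta(z_i)\min\Big\{1,\frac{m_0^2}{n_0}e^{-g'(z_i)}\Big\},\qquad
V_l(\theta,g')=\sum_{j,k}\theta(x'_j,y'_k)\min\Big\{1,\frac{n_0}{m_0^2}e^{g'(x'_j,y'_k)}\Big\}.
\]
At the true log density ratio these two counts have equal means. With $A=\eta^{-5}$ and $\theta_u=\min\{1,e^u\}$, the training objective is
\[
\mathcal D(g')=\sup_{u\in\G_{B^{16}}}\ \med_{l\le q}\left|\log\frac{V_l(\theta_u,g')+A}{U_l(\theta_u,g')+A}\right| .
\]
Choose $\hat g\in\G_B$ whose objective is within $\eta^2$ of the infimum. The estimate $\hat I$ is the mean of $\hat g$ over the held-out samples.

The expression is Lipschitz in $u$ and $g'$ in the supremum norm. Both optimizations can therefore be restricted to countable dense sets, which makes $\hat I$ measurable. The powers of $B$ are chosen to simplify the proof, and we make no claim that this estimator is practical.

\section{Conclusion}
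Restricting the critic to a product-kernel RKHS reduces the cost of estimating MI to $\exp(\Theta(B^{2/3}))$ samples, and it permits consistent estimation beyond $2\log n$. Theorem \ref{th:main} is asymptotic and assumes that the model is correct. By \cite{ms}, some assumption is necessary to pass that limit. The leading constant is exact for $b\ge0.244$. For smaller $b$, including the threshold for paired data alone, we have only placed the critical value of $a+2b$ between $\kappa$ and $0.634$. We expect that it equals $\kappa$.

\appendices
\section{Numerical Constants}\label{app:const}
Up to a constant factor, each ratio in (\ref{const}) has the form $F(t)/t^{2/3}$ with $F(0)=0$, and it tends to zero at both ends. Its derivative has the sign of $\frac32tF'-F$. This expression vanishes at $0$ and has derivative $\frac32t^{2/3}(t^{1/3}F')'$. For $\kappa_\lambda$ and $\kappa'$ respectively, $t\,F'(t)^3$ equals
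\[
\frac{\rho(1-\rho)^2\big(\rho+\rho^2+(1-\rho)/\lambda\big)^3}{(1+\rho)(1+\rho^2)^3}
\qquad\text{and}\qquad
\frac{\rho(1-\rho)^2(1+\rho)^5}{8(1+\rho^2)^3}.
\]
These functions are strictly log-concave in $\rho$ for $\lambda\in\{4/5,1\}$. So $\frac32tF'-F$ first increases and then decreases, and each ratio has a single critical point.

The maximizers for $\kappa$, $\kappa_{4/5}$ and $\kappa'$ are $\rho\approx0.5453$, $0.483$ and $0.697$, which give the stated values. The maximizer $t_*\approx0.776$ of $h(t)/t^{2/3}$ has $h(t_*)\approx0.5293$ and $h(2t_*)\approx0.7997$. In particular,
\begin{equation}\label{num}
h(2t_*)>\tfrac32h(t_*).
\end{equation}

\section{Capacity and Variance}
Fix $\rho_1,\dots,\rho_d\in[0,1)$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For $s\in\mathbb R^d$, let $\ell(s,\cdot)$ be the density with respect to $\gamma$ of the vector
\begin{equation}\label{chan}
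\zeta_k=\sqrt{\rho_k}\,s_k+\sqrt{1-\rho_k}\,N_k,
\end{equation}
where the $N_k$ are independent standard normal variables. A Gaussian integral gives Mehler's kernel:
\begin{equation}\label{mehler}
M(s,s')=\int\ell(s,\zeta)\ell(s',\zeta)\,d\gamma(\zeta)
=\exp\sum_k\Big[\iota(\rho_k)-\frac{t(\rho_k)}2(s_k-s'_k)^2+\frac{\rho_k(s_k^2+s_k'^2)}{2(1+\rho_k)}\Big].
\end{equation}

\begin{lemma}\label{lem:spec}
Let $g=\sum_{k\le d}\tau_ku_k(x)v_k(y)+\alpha(x)+\beta(y)$, where all the functions are bounded, $\tau_k\ge0$, and $\E u_k^2,\E v_k^2\le1$. Then $I_{DV}(g)\le\sum_kh(\tau_k)$.
\end{lemma}
\begin{proof}
Put $s_k=(u_k(x)+v_k(y))/2$, so that $\E_Ps_k^2\le1$. Let $z,z'$ be independent samples from $P$. Since $uv\le(u+v)^2/4$ for real $u,v$,
\begin{equation}\label{swap}
g(z)+g(z')-g(x,y')-g(x',y)=\sum_k\tau_k(u_k-u'_k)(v_k-v'_k)\le\sum_k\tau_k(s_k-s'_k)^2 .
\end{equation}
Choose $\rho_k$ with $t(\rho_k)=\tau_k$, and put $F(z)=\exp\big(\frac12g(z)-\frac12\sum_k\frac{\rho_k}{1+\rho_k}s_k^2\big)$. Both $(x,y')$ and $(x',y)$ have law $Q$. The arithmetic--geometric mean inequality, (\ref{swap}) and (\ref{mehler}) give
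\[
e^{\sum_k\iota(\rho_k)}\,\E_Qe^g\ge\E\big[M(s,s')F(z)F(z')\big]=\int\big(\E_P[\ell(s,\zeta)F]\big)^2d\gamma(\zeta)\ge(\E_PF)^2 .
\]
By Jensen's inequality, $2\log\E_PF\ge\E_Pg-\sum_k\rho_k/(1+\rho_k)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cap}(i)--(iii)]
In (\ref{svd}) put $\tau_k=\sigma_k(\E\phi_k^2\,\E\psi_k^2)^{1/2}$. Terms with $\tau_k=0$ vanish almost surely under $P$ and $Q$. H\"older's inequality gives
\[
\sum_k\tau_k^{2/3}\le\Big(\sum_k\sigma_k^2\Big)^{1/3}\Big(\sum_k\E\phi_k^2\Big)^{1/3}\Big(\sum_k\E\psi_k^2\Big)^{1/3}\le L .
\]
Apply Lemma \ref{lem:spec} and $h(t)\le\kappa t^{2/3}$ to the partial sums, and pass to the uniform limit. This proves (i).

Let $w(x,y)=e^{f(x,y)}/\int e^{f(x,y')}dP_Y(y')$. Define $dP'=w\,dP/\E_Pw$ and $\beta=-\log(dP'_Y/dP_Y)$, which is bounded. The function $we^\beta$ has mean one under $P'_X\otimes P'_Y$. Applying (i) to $P'$, and then data processing, gives
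\[
\kappa L\ge\E_{P'}[\log w+\beta]=\log\E_Pw+D_{KL}(P'\|P)-D_{KL}(P'_Y\|P_Y)\ge\log\E_Pw .
\]
If $P\in\Pc_B$, take $f$ to be its log density ratio up to a constant. Then $w=dP/dQ$ and $\Var_Qw=\E_Pw-1$, which proves (iii). For (ii), two applications of Jensen's inequality give
\[
I^N_{NCE}(f)\ge\E_P\log w-\log\frac{\E_Pw+N-1}{N}\ge I_{DV}(f)-\frac{e^{\kappa L}}N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{th:askl}]
Expand each cosine as $\cos\alpha(x)\cos\beta(y)-\sin\alpha(x)\sin\beta(y)$. This writes $f$ as a sum of $4D$ products. After normalizing the factors in $L^2$, the Cauchy--Schwarz inequality gives $\sum_k\tau_k\le2\|w\|_1/\sqrt{2D}\le\sqrt2B$. By Lemma \ref{lem:spec} and concavity, $I_{DV}(f)\le4D\,h(\sqrt2B/(4D))$. Finally, $h(t)\le\min\{t,\kappa t^{2/3}\}$.
\end{proof}

\section{Extrapolation from the Overlap}\label{app:ext}
Fix $\Delta\in\G_{2B}$, and note that $|\Delta|\le4B$. Call a pair $z,z'$ \textit{informative} if both $|\Delta(x,y')|\ge2\eta$ and $|\Delta(x',y)|\ge2\eta$. Lists of points below may contain repetitions.

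\begin{lemma}\label{lem:rank}
Let $B$ be large and $T=\lceil B^9\rceil$. Any $T$ points at which $|\Delta|\ge B^{-1}$ include an informative pair.
\end{lemma}
\begin{proof}
Suppose not, and consider the symmetric matrix $\Gamma_{ij}=\Delta(x_i,y_j)\Delta(x_j,y_i)$. Its diagonal entries are at least $B^{-2}$. Its other entries have modulus at most $8B\eta=8B^{-12}$. By Gershgorin's theorem, its least singular value is at least $B^{-2}/2$.

Write $\Delta=\langle\bar\phi,\bar W\bar\psi\rangle$ with $\bar\phi=(\phi,1)$, $\bar\psi=(\psi,1)$ and $\|\bar W\|_{HS}^2\le8B^2$. Then
\[
\Gamma_{ij}=\big\langle\bar\phi(x_i)\otimes\bar\psi(y_i),\ (\bar W\otimes\bar W^*)\big(\bar\psi(y_j)\otimes\bar\phi(x_j)\big)\big\rangle .
\]
So $\Gamma$ is a product of three operators with Hilbert--Schmidt norms at most $2\sqrt T$, $8B^2$ and $2\sqrt T$. Singular values satisfy $\sigma_k(E)\le\|E\|_{HS}/\sqrt k$ and $\sigma_{3k-2}(E_1E_2E_3)\le\prod_i\sigma_k(E_i)$. Taking $k=\lceil T/3\rceil$ gives $\sigma_T(\Gamma)\le167B^2/\sqrt T\le167B^{-5/2}$, a contradiction.
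\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ext}]
Choose $\delta>0$ such that
\begin{equation}\label{delta}
a\ge2\delta,\qquad2b\ge\lambda^{2/3}\kappa'+2\delta,\qquad a+2b\ge\kappa_\lambda+4\delta .
\end{equation}
Write $\omega=\omega_{n,m}$ and $\varepsilon=B^{-1/3}$. All error terms are uniform in the kernel, $P$ and $\Delta$.

\textit{Step 1: small density ratio.} We have $d\omega=\min\{n,m^2e^{-g}\}\,dP$. If the set where $|\Delta|\ge B^{-1}$ and $g\le(2b-2\delta)L$ has $P$-measure at least $B^{-2}/2$, then its $\omega$-measure is at least $e^{(2\delta-o(1))L}$, and we are done. Otherwise the set
\[
S_0=\{|\Delta|\ge B^{-1},\ g>(2b-2\delta)L\}
\]
has $P$-measure at least $B^{-2}/2$.

\textit{Step 2: fixing an energy profile.} Write $g=f+c$, expand $f$ as in (\ref{svd}), and put $\xi_k=(\phi_k(x)+\psi_k(y))/2$. Then $\sum_k\xi_k^2\le1$. Divide the finitely many indices with $\sigma_k>1$ into the groups
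\[
\mathcal I_i=\{k:e^{(i-1)\varepsilon}<\sigma_k\le e^{i\varepsilon}\},\qquad1\le i\le J=\lceil\varepsilon^{-1}\log B\rceil ,
\]
ignoring empty groups. Let $p_i(z)$ be the least positive multiple of $\varepsilon/J$ that is at least $\sum_{k\in\mathcal I_i}\xi_k^2$. Then $\sum_ip_i\le1+\varepsilon$, and the vector $(p_i)$ takes at most $(J/\varepsilon+1)^J=e^{o(L)}$ values. It is therefore constant on some $S\subset S_0$ with $P(S)\ge e^{-o(L)}$. Let $P_S=P(\cdot\mid S)$.

For $k\in\mathcal I_i$ put $s_k=\xi_k\sqrt{|\mathcal I_i|/p_i}$ and $\tau_k=e^{i\varepsilon}p_i/|\mathcal I_i|$. From now on, sums over $k$ run over these indices. On $S$,
\begin{equation}\label{energy}
\sum_kc_ks_k^2\le\sum_kc_k\qquad\text{whenever $c_k\ge0$ is constant on each group.}
\end{equation}
H\"older's inequality gives $\sum_k\tau_k^{2/3}\le(e^{2\varepsilon}B^2)^{1/3}(1+\varepsilon)^{2/3}=(1+o(1))L$.

Put $r(z,z')=\frac12\sum_k\tau_k(s_k-s'_k)^2$. As in (\ref{swap}), we have $g(z)+g(z')-g(x,y')-g(x',y)\le2r+4$, where the $4$ accounts for the indices with $\sigma_k\le1$. Hence, for $z,z'\in S$,
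\begin{equation}\label{cross}
\max\{g(x,y'),g(x',y)\}\ge(2b-2\delta)L-r(z,z')-2 .
\end{equation}

\textit{Step 3: Gaussian caps.} Choose $\rho_k$ with $t(\rho_k)=\lambda\tau_k$, and set
\[
R=-\tfrac12\sum_k\log(1-\rho_k),\qquad H=\sum_k\iota(\rho_k),\qquad\Lambda=\sum_k\tau_k(1-\rho_k)=\sum_k\frac{\rho_k}{\lambda(1+\rho_k)} .
\]
By (\ref{const}),
\begin{equation}\label{budget}
R\le(\lambda^{2/3}\kappa'+o(1))L,\qquad H+\Lambda\le(\kappa_\lambda+o(1))L,\qquad\sum_k\rho_k\le2R=O(L).
\end{equation}
Fix $z\in S$ and draw $\zeta$ as in (\ref{chan}). Then
\begin{align*}
\log\ell(s,\zeta)&=R+\sum_k\Big[\tfrac12\rho_k(s_k^2-N_k^2)+\sqrt{\rho_k(1-\rho_k)}\,s_kN_k\Big],\\
\mathrm{dist}(s,\zeta):=\sum_k\tau_k(s_k-\sqrt{\rho_k}\zeta_k)^2&=\sum_k\tau_k(1-\rho_k)\big(\sqrt{1-\rho_k}\,s_k-\sqrt{\rho_k}N_k\big)^2 .
\end{align*}
By (\ref{energy}), these two variables have means at most $R$ and $\Lambda$, and variances $O(\sum_k\rho_k)=O(L)$. Define the cap
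\[
C_\zeta=\{z\in S:\ \log\ell(s,\zeta)\le R+L^{3/4},\ \ \mathrm{dist}(s,\zeta)\le\Lambda+L^{3/4}\},
\]
and put
\[
\tilde\ell(z,\zeta)=\ell(s,\zeta)\one\{z\in C_\zeta\},\qquad\tilde M(z,z')=\int\tilde\ell(z,\zeta)\tilde\ell(z',\zeta)\,d\gamma(\zeta).
\]
Chebyshev's inequality gives $\int\tilde\ell(z,\zeta)\,d\gamma\ge1/2$ for every $z\in S$.

The truncation gives $\tilde M\le e^{R+L^{3/4}}$. Also $\tilde M\le M\le e^{H+\lambda(\Lambda-r)}$, by (\ref{mehler}) and (\ref{energy}). Call a pair \textit{close} if $r\le(1+\varepsilon)(\Lambda+L^{3/4})$. For close pairs $\lambda(\Lambda-r)\le\Lambda-r+o(L)$, so (\ref{budget}) gives
\begin{equation}\label{Mup}
\tilde M(z,z')\le e^{o(L)}\min\big\{e^{\kappa_\lambda L-r},\ e^{\lambda^{2/3}\kappa'L}\big\}.
\end{equation}

\textit{Step 4: pairs within a cap.} Let $T'=\lceil1/\varepsilon\rceil+1$. Given $T'$ points of $C_\zeta$, consider the corresponding vectors $v=(\sqrt{\tau_k}(s_k-\sqrt{\rho_k}\zeta_k))_k$. Each has squared norm at most $\Lambda+L^{3/4}$, and $r=\frac12\|v-v'\|^2$. Since $\sum_{i<j}\|v_i-v_j\|^2\le T'\sum_i\|v_i\|^2$, the average of $r$ over pairs is at most $\frac{T'}{T'-1}(\Lambda+L^{3/4})$. So some pair is close.

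Call a pair \textit{good} if it is both close and informative. Every list of $T^{T'}$ points of $C_\zeta$ contains a good pair. Otherwise, colour a pair red if it is not close, and blue if it is close, in which case it is not informative. The Ramsey number for a red $T'$-clique or a blue $T$-clique is at most $\binom{T+T'-2}{T'-1}\le T^{T'}$. The previous paragraph excludes the red clique, and Lemma \ref{lem:rank} excludes the blue one.

Apply this to $T^{T'}$ independent points and take a union bound over pairs. It follows that every finite measure $\nu$ on $C_\zeta$ satisfies $\nu^{\otimes2}(\text{good})\ge T^{-2T'}\nu(C_\zeta)^2$. Take $d\nu=\tilde\ell(\cdot,\zeta)\,dP_S$ and integrate over $\zeta$. Since $T'\log T=o(L)$,
\begin{equation}\label{Mlow}
\E_{P_S\otimes P_S}\big[\tilde M\one_{\rm good}\big]\ge T^{-2T'}\int\big(\E_{P_S}\tilde\ell\big)^2d\gamma\ge\tfrac14T^{-2T'}=e^{-o(L)} .
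\end{equation}

\textit{Step 5: the overlap.} The measure $Q$ dominates $P(S)^2$ times the product of the marginals of $P_S$. Under $P_S\otimes P_S$, both $(x,y')$ and $(x',y)$ have that product law. For a good pair, both points lie in $\{|\Delta|\ge2\eta\}$. Average over the two points and use (\ref{cross}). Then (\ref{delta}), (\ref{Mup}) and (\ref{Mlow}) give
\begin{align*}
\omega(|\Delta|\ge2\eta)&\ge\tfrac12P(S)^2\,\E_{P_S\otimes P_S}\Big[\one_{\rm good}\min\big\{ne^{(2b-2\delta)L-r-2},\,m^2\big\}\Big]\\
&\ge e^{(2\delta-o(1))L}\,\E_{P_S\otimes P_S}\big[\tilde M\one_{\rm good}\big]\ge e^{(2\delta-o(1))L}.\qedhere
\end{align*}
\end{proof}

\section{Estimation Error Bounds}\label{app:est}
We use the notation of Section \ref{method}, with $n$ and $m$ as in Theorem \ref{th:main}. Note that $n_0\le m_0$, and that $n+m^2\le e^B$ for large $B$. For $s\in\{0,\eta,-\eta\}$ define
\[
\mu_s(\theta)=\int\theta\min\{n_0e^g,m_0^2e^{-s}\}\,dQ .
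\]

\begin{lemma}\label{lem:unif}
For large $B$, the following holds with probability at least $1-e^{-q/2}$. For every $u\in\G_{B^{16}}$, more than half of the blocks satisfy, for all $s\in\{0,\pm\eta\}$,
\begin{equation}\label{acc}
\log\frac{V_l(\theta_u,g+s)+A}{U_l(\theta_u,g+s)+A}=\log\frac{e^s\mu_s(\theta_u)+A}{\mu_s(\theta_u)+A}+O(\eta^2),
\end{equation}
with an absolute implied constant.
\end{lemma}
\begin{proof}
First fix a measurable $0\le\theta\le1$, and abbreviate $U=U_l(\theta,g+s)$ and $V=V_l(\theta,g+s)$. Direct integration gives $\E U=\mu_s(\theta)$ and $\E V=e^s\mu_s(\theta)$. Clearly $\Var U\le\E U$.

Let $v\in[0,1]$ be the summand of $V$. The function $e^g$ integrates to one in each variable separately. Hence $\E[v\mid x]$ and $\E[v\mid y]$ are at most $e^sn_0/m_0^2\le2/m_0$. All the $x'_j$ and $y'_k$ are independent, so
\[
\Var V\le m_0^2\,\E v^2+m_0^3\,\E\big[\E[v\mid x]^2\big]+m_0^3\,\E\big[\E[v\mid y]^2\big]\le5\,\E V .
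\]
Call a block accurate for $\theta$ if $|U-\E U|\le\eta^2(\E U+A)$ and $|V-\E V|\le\eta^2(\E V+A)$ for all three values of $s$. By Chebyshev's inequality, a block is inaccurate with probability $O(\eta^{-4}A^{-1})=O(\eta)$. Call $\theta$ bad if at least half of the blocks are inaccurate. This has probability at most $2^q\,O(\eta)^{q/2}\le e^{-q}$.

We now make the statement uniform in $u$. Let $\Phi_k$ be the coordinates of $\Phi=(\phi\otimes\psi,1)$ in an orthonormal basis. Let $\Pi$ be the law of a sequence $\chi$ of independent $N(0,\sigma^2)$ variables, where $\sigma=\eta^2/B=B^{-27}$. Put $u_\chi=\sum_k\chi_k\Phi_k$ where the series converges, and $u_\chi=0$ elsewhere. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-q/2}$ the data are such that the set $\mathcal B=\{\chi:\theta_{u_\chi}\text{ is bad}\}$ has $\Pi(\mathcal B)\le e^{-q/2}$. Fix such data.

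Any $u\in\G_{B^{16}}$ equals $\langle w,\Phi\rangle$ with $\|w\|^2\le2B^{32}$. The translate $\Pi_w$ of $\Pi$ satisfies $\int(d\Pi_w/d\Pi)^2d\Pi=e^{\|w\|^2/\sigma^2}\le e^{2B^{86}}$. By the Cauchy--Schwarz inequality, $\Pi_w(\mathcal B)\le e^{B^{86}-q/4}=o(1)$.

Under $\Pi_w$, each difference $u_\chi(z)-u(z)$ is a centred Gaussian of variance at most $2\sigma^2$. Its modulus exceeds $\eta^2$ with probability at most $2e^{-B^2/4}$. A union bound and Markov's inequality therefore give some $\chi\notin\mathcal B$ with $|u_\chi-u|\le\eta^2$ at every joint sample, at every crossed pair, and outside a set of $Q$-measure $m^{-2}$.

Wherever this inequality holds, $\theta_{u_\chi}$ and $\theta_u$ agree up to a factor $e^{\eta^2}$. The exceptional set contributes at most $2\le\eta^2A$ to $\mu_s$. Hence every block that is accurate for $\theta_{u_\chi}$ satisfies (\ref{acc}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
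Work on the event of Lemma \ref{lem:unif}. Taking $s=0$ gives $\mathcal D(g)=O(\eta^2)$, and so $\mathcal D(\hat g)=O(\eta^2)$. Put $\Delta=\hat g-g\in\G_{2B}$ and $u=B^{14}(\Delta-2\eta)\in\G_{B^{16}}$.

Where $\Delta<\eta$ we have $\theta_u\le e^{-B}$, so such points contribute at most $1$ to any count. Elsewhere $\hat g\ge g+\eta$. Since $U_l$ decreases and $V_l$ increases with the candidate,
\[
U_l(\theta_u,\hat g)\le U_l(\theta_u,g+\eta)+1,\qquad V_l(\theta_u,\hat g)\ge V_l(\theta_u,g+\eta)-1 .
\]
If $\mu_\eta(\theta_u)\ge A$, then (\ref{acc}) yields $\mathcal D(\hat g)\ge\eta/2-O(\eta^2)$, which is impossible for large $B$. Since $\theta_u=1$ on $\{\Delta\ge2\eta\}$, we obtain
\[
\omega_{n_0,m_0}(\Delta\ge2\eta)\le e^\eta\mu_\eta(\theta_u)\le2A .
\]
The same argument with $u=B^{14}(-\Delta-2\eta)$ and $s=-\eta$ reverses the comparisons and bounds the other tail. Hence $\omega_{n_0,m_0}(|\Delta|\ge2\eta)\le4B^{65}$.

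Theorem \ref{th:ext} applies to $n_0$ and $m_0$. If $a+2b>\kappa$ and $b\ge0.244$, take $\lambda=1$, since $2b>\kappa'$. If $a+2b\ge0.634$, take $\lambda=4/5$. In that case $a\le b$ gives $2b>0.422>(4/5)^{2/3}\kappa'$, and $0.634>\kappa_{4/5}$.

As $4B^{65}<e^{\delta L}$ for large $B$, we conclude that $P(|\Delta|\ge B^{-1})<B^{-2}$. Therefore $|\E_P\hat g-I(X;Y)|\le\E_P|\Delta|\le5/B$. Using $|\hat g|,|g|\le2B$ and the independence of the held-out samples,
\[
\E\big(\hat I-I(X;Y)\big)^2\le\frac{4B^2}{n_0}+\frac{25}{B^2}+16B^2e^{-q/2}=O(B^{-2}).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{app:low}
All objects in the next lemma may depend on $B$. The notation $o_p$ refers to the randomness of the construction.

\begin{lemma}\label{lem:code}
Let $\pi$ be a law on $\mathcal X=\mathcal Y$. Suppose that on its support $f$ is symmetric, $|f|\le\beta$ and $f(x,x)=\beta$. Put $G=e^{f-\beta}$. Assume that $G_1=\int G(x,y)\,d\pi(y)$ does not depend on $x$, and let $G_2=\iint G^2\,d\pi\,d\pi$. Let $1\le n\le m$ and $N$ satisfy
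\[
m^2/N\to0,\qquad(n+\beta)NG_1\to0,\qquad mNG_2\to0 .
\]
Then there is a random law $P$, with log density ratio equal to $f$ plus a constant, such that $I(X;Y)=\log N+o_p(1)$. Moreover, the law of the data, averaged over $P$, is within $o(1)$ in total variation of a law that does not depend on $N$.
\end{lemma}
\begin{proof}
Draw $c_1,\dots,c_N$ independently from $\pi$. Put
\[
G_{ij}=G(c_i,c_j),\qquad R_i=\sum_{j\ne i}G_{ij},\qquad\bar R=(N-1)G_1=o(1),\qquad\Sigma=\sum_i(R_i-\bar R)^2 .
\]
Given $c_i$, the terms of $R_i$ are independent with mean $G_1$. Thus $\E\Sigma\le N^2G_2=o(N/m)$.

\textit{Construction.} Let $\mathcal C=\{i:R_i\le1/4\}$. If $\mathcal C$ is empty, let $P$ be a point mass. Otherwise the submatrix $G_{\mathcal C}$ is the identity plus a symmetric nonnegative matrix with row sums at most $1/4$. So $\|G_{\mathcal C}^{-1}\|\le4/3$, and $v=G_{\mathcal C}^{-1}\one$ has entries in $[2/3,4/3]$. Set $v_i=0$ outside $\mathcal C$, and let $Z=\sum_iv_i$.

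Choose a pair of indices $(i,j)$ with probability $v_iv_jG_{ij}/Z$, and let $P$ be the law of $(c_i,c_j)$. Each index has marginal law $v/Z$. Hence $dP/dQ=ZG$ exactly, as required.

\textit{The marginals are nearly uniform.} Assume $\bar R\le1/8$. For $j\notin\mathcal C$ we have $(R_j-\bar R)^2\ge R_j/16\ge1/64$. So $N-|\mathcal C|\le64\Sigma$, and the numbers $E_i=\sum_{j\notin\mathcal C}G_{ij}$ satisfy
\[
\sum_{i\in\mathcal C}E_i^2\le\sum_{i\in\mathcal C}E_i\le\sum_{j\notin\mathcal C}R_j\le16\Sigma .
\]
Let $\bar v=1/(1+\bar R)$. For $i\in\mathcal C$, the $i$th entry of $G_{\mathcal C}(v-\bar v\one)$ is $\bar v(\bar R-R_i+E_i)$. It follows that $\sum_{i=1}^N(v_i-\bar v)^2=O(\Sigma)=o_p(N/m)$. Consequently $Z=N(1+o_p(1))$, and the $\chi^2$-divergence of $v/Z$ from the uniform law is $o_p(1/m)$.

\textit{The information.} The probability that $i\ne j$ is at most $2\sum_iR_i/Z=o_p(1/(n+\beta))$. Since $\log G$ vanishes on the diagonal and is bounded by $2\beta$ in modulus,
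\[
I(X;Y)=\log Z+\E_P\log G=\log N+o_p(1).
\]

\textit{The data.} Make three changes. First, replace the second index of each joint sample by the first. Second, draw the remaining $n+2m$ independent indices uniformly instead of from $v/Z$. Third, condition these indices to be distinct. Each change costs $o(1)$ in expected total variation: the first by the bound on $i\ne j$, the second by the $\chi^2$ bound and Pinsker's inequality, and the third because $m^2/N\to0$. After averaging over $c_1,\dots,c_N$, the joint samples have the form $(x,x)$, and all $n+2m$ points are independent with law $\pi$.
\end{proof}

Suppose that the lemma applies to two values $N_1,N_2$ with $N_2/N_1\to\infty$. The two averaged data laws are then within $o(1)$ of each other. By Le Cam's two-point argument, the minimax risk is $\Omega(\log^2(N_2/N_1))$.

\begin{proof}[Proof of Theorem \ref{th:main}(ii) and of sharpness in Theorem \ref{th:cap}]
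Let $d=\lceil(B/t_*)^{2/3}\rceil$ and $\beta=B/\sqrt d$, so that $\beta/d\to t_*$. Let $\pi$ be uniform on the unit sphere of $\mathbb R^d$, and take $f(x,y)=\beta\sum_{k\le d}x_ky_k$. For the linear kernel its norm is $B$.

Under $\pi\otimes\pi$ the inner product has density proportional to $(1-\rho^2)^{(d-3)/2}$. Laplace's method and (\ref{num}) give, for large $B$,
\[
G_1=e^{-d\,h(t_*)+o(d)}=e^{-(\kappa+o(1))L},\qquad G_2=e^{-d\,h(2t_*)+o(d)}\le e^{-3\kappa L/2}.
\]
Lemma \ref{lem:code} thus applies to $N=\lceil e^{cL}\rceil$ for each $c\in(2b,\kappa-a)$, because $b+c<3\kappa/2$. Two such values of $c$ give risk $\Omega(L^2)$.

Taking instead $n=m=1$ and any $c\in(0,\kappa)$ gives laws in $\Pc_B$ with $I(X;Y)=cL+o(1)$. Jensen's inequality gives $\Var_Q(dP/dQ)\ge e^{I(X;Y)}-1$. This proves the sharpness claims.

For the Gaussian kernel, rescale the inputs so that each factor is $e^{-\|x-x'\|^2/2}$. The functions $x_ke^{-\|x\|^2/2}$ are orthonormal in its RKHS. On the unit spheres, $f$ therefore agrees with a critic of norm $e\beta\sqrt d$. Repeat the construction with $B/e$ in place of $B$.
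\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:askl}]
Let $\pi$ be uniform on $\{-1,1\}^D$. Take zero phases, $\Omega_j^\intercal z=\Omega_j'^{\intercal}z=\frac{\pi}{2}(x_j-y_j)$ with $\pi$ here the usual constant, and $w_j=B/\sqrt D$. On the cube each cosine equals $x_jy_j$, so $f=\beta\langle x,y\rangle/D$ with $\beta=\sqrt2B$. For $D\ge3B$,
\[
G_2\le G_1=e^{-\beta}\cosh(\beta/D)^D\le e^{-\sqrt2B+B^2/D}\le e^{-B}.
\]
Lemma \ref{lem:code} applies to $N=\lceil e^{cB}\rceil$ for each $c\in(2a,1-a)$. Two such values give risk $\Omega(B^2)$.
\end{proof}

\end{document}
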